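\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Stable Partitions with Social Distance:\\ A Polynomial Lower Bound on the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Partitions with Social Distance}
\institute{}
\maketitle

\begin{abstract}
We study how much social welfare is lost in a social distance game when the partition of the graph has to be Nash stable. The best known lower bound on this loss, the price of stability, has been $2$. We show that the price of stability is not bounded by any constant. For every sufficiently large $n$, there is a connected unweighted $n$-vertex graph in which every Nash stable partition has social welfare at most $n^{21/32+o(1)}$, whereas an optimal partition has social welfare at least $n/2$. Thus the worst-case price of stability is $\Omega(n^{1/3})$. Moreover, we show that it is NP-hard to find a Nash stable partition whose social welfare is within a factor $n^{1/3}$ of the best Nash stable one.

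\keywords{graph partition \and social distance \and Nash stability \and price of stability \and inapproximability}
\end{abstract}

\section{Introduction}
A basic task in the analysis of a social network is to divide its members into groups. People benefit from their friends in a group, and to a lesser extent from friends of friends and from more distant members. The social distance game of Br\^anzei and Larson~\cite{BL} models this as follows. Each person adds up the reciprocals of the distances to the others inside the group and divides the sum by the size of the group. The result is that person's utility, and the total utility is the social welfare of the partition.

If we may dictate the partition, good partitions are easy to obtain. Every connected graph on $n\ge2$ vertices has a partition with social welfare at least $n/2$, it can be found in polynomial time, and no partition exceeds $n-1$~\cite{BL}. Exact maximization, called {\sf MaxSWP}, is NP-hard~\cite{BFO}. Okubo, Hanaka and Ono~\cite{OHO} determined the optimal partitions of paths, solved {\sf MaxSWP} on trees in linear time, and proved it NP-hard on $4$-regular graphs.

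In a social network, however, people can change groups. A proposed partition lasts only if it is \emph{Nash stable}, that is, if nobody gains by moving to another group. The ratio between the optimal social welfare and the best social welfare of a Nash stable partition is the \emph{price of stability} (PoS). Balliu et al.~\cite{BFMO} showed that it can be arbitrarily close to $6/5$, and Kaklamanis et al.~\cite{KKPP} raised this lower bound to $2$. These results leave open whether every network has a stable partition that is within a constant factor of the optimum.

\subsection{Our contribution}
We answer this question in the negative. For every sufficiently large $n$, we construct a connected $n$-vertex graph with price of stability at least $n^{11/32-o(1)}$, which exceeds $n^{1/3}$ (Theorem~\ref{th:main}). In this graph, the average utility of every Nash stable partition is polynomially small. To our knowledge, this is the first lower bound that grows with $n$. It covers all Nash stable partitions, including those with disconnected coalitions.

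The starting point is the path. Its optimal partitions use only coalitions of two, three or four vertices~\cite{OHO}. We show that stable partitions of a path have a long memory: if the utility is about $1/k$ at one end, then it remains $O(1/k)$ for about $k^2$ vertices. We then construct a graph with only $k^{21/16+o(1)}$ vertices that forces such a low utility on a path attached to it.

The construction has a switch that can encode an instance of {\sf Vertex Cover}. Using it, we show that the best Nash stable partition is NP-hard to approximate within a factor $n^{1/3}$ (Theorem~\ref{th:hard}). This contrasts with the $2$-approximation for {\sf MaxSWP}.

We do not determine the exact order of the worst-case price of stability. The upper bound that we have is the elementary $n/\ln n$ (Proposition~\ref{pr:upper}). Our graphs contain large cliques, so the results say nothing about triangle-free graphs or graphs of bounded degree.

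\subsection{Related work}
Nash stability in social distance games was studied by Balliu et al.~\cite{BFMO}. Besides the lower bound above, they showed that the price of anarchy, which concerns the \emph{worst} stable partition, is $\Theta(n)$. They also showed that the PoS is bounded by a constant on graphs of girth at least $5$, and that finding a best stable partition exactly is NP-hard. Theorem~\ref{th:hard} strengthens the last result. Ganian et al.~\cite{GHK} gave algorithms for a variant in which utilities are not divided by the coalition size.

In simple symmetric fractional hedonic games, only the neighbors of a vertex contribute to its utility. Hanaka, Ikeyama and Ono~\cite{HIO} and Bil\`o~\cite{Bilo} recently proved that the worst-case PoS of these games is $\Theta(n)$. Their graphs have diameter at most $3$. With social distance, the PoS of a graph is at most its diameter (Proposition~\ref{pr:upper}), so an unbounded lower bound has to control stable partitions over unbounded distances.

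Two of our ingredients have counterparts in fractional hedonic games. Kaklamanis et al.~\cite[Lemma~1]{KKPP} showed that adjacent twins share a coalition in every stable partition. The constructions in~\cite{HIO,Bilo} use the fact that a vertex adjacent to all members of two coalitions prefers the larger one, and so does our switch.

\bigskip
Section~\ref{sec:pre} gives definitions and basic properties. Section~\ref{sec:path} analyzes stable partitions of a pendant path. Section~\ref{sec:layer} proves the lower bound, and Section~\ref{sec:hard} proves the hardness result. Statements marked with (*) are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Terminologies}
The graph $G=(V,E)$ of a game is simple, undirected and connected, and has $n\ge2$ vertices. For $C\subseteq V$, we write $G[C]$ for the induced subgraph and $\dist_C$ for the distance in $G[C]$. Vertices in different components are at distance $\infty$, and $1/\infty=0$. The diameter of $G$ is $\mathit{diam}(G)$. We let $h(\ell)=\sum_{i=1}^{\ell}1/i$, and $\log$ has base $2$. A \emph{twin set} is a clique or an independent set whose vertices all have the same neighbors outside the set.

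\subsection{Coalition, Utility and Stability}
A \emph{partition} $\cC$ of $G$ divides $V$ into nonempty sets, called \emph{coalitions}. They need not induce connected subgraphs. For $v\in V$ and $C\subseteq V$, let
\[
H(v,C)=\sum_{w\in C\setminus\{v\}}\frac1{\dist_{C\cup\{v\}}(v,w)}.
\]
The \emph{utility} of a vertex $v$ in its coalition $C$ is $u(v)=H(v,C)/|C|$. Note that $u(v)\le1-1/|C|$. The \emph{social welfare} is $\varphi(G,\cC)=\sum_{v\in V}u(v)$, which is at most $n-1$.

The partition is \emph{Nash stable}, or simply \emph{stable}, if
\begin{equation}\label{eq:stable}
u(v)\ge\frac{H(v,D)}{|D|+1}\qquad\text{for all $D\in\cC$ and $v\notin D$.}
\end{equation}
Forming a new coalition alone gives utility $0$ and never helps. In particular, $\{V\}$ is stable. The \emph{price of stability} of $G$ is
\[
\PoS(G)=\frac{\max_{\cC}\varphi(G,\cC)}{\max_{\cC\text{ stable}}\varphi(G,\cC)}.
\]

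\begin{proposition}[\cite{BL}]\label{pr:half}
Every connected graph with at least two vertices has a partition in which every vertex has utility at least $1/2$.
\end{proposition}

The partition $\{V\}$ gives the following upper bound.

\begin{proposition}[*]\label{pr:upper}
Every connected graph with $n\ge2$ vertices satisfies $\PoS(G)\le\min\{\mathit{diam}(G),\,n/\ln n\}$.
\end{proposition}

We use three local properties of stable partitions throughout.

\begin{proposition}[*]\label{pr:basic}
Every stable partition has the following properties.
\begin{enumerate}
\item[(a)] Every vertex has a neighbor in its own coalition.
\item[(b)] If $v$ and $w$ are adjacent, then $u(w)\le2u(v)$.
\item[(c)] A twin set lies in a single coalition if it is a clique, or if one of its vertices has utility less than $1/2$.
\end{enumerate}
\end{proposition}

\section{Stable partition of a pendant path}\label{sec:path}
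Let $P=\{p_1,\dots,p_N\}\subsetneq V$ be a \emph{pendant path} of $G$. This means that $p_1,\dots,p_N$ is an induced path and that only $p_1$ has neighbors outside $P$. Fix a stable partition of $G$.

A \emph{segment} is a maximal set of consecutive vertices of $P$ that belong to the same coalition. The segment containing $p_1$ is \emph{attached} if its coalition contains a neighbor of $p_1$ outside $P$. A segment that is not attached is \emph{free}. The \emph{gate} is the last vertex of the attached segment. If there is no attached segment, we choose any neighbor of $p_1$ outside $P$ as the gate.

A free segment $Q$ is a connected component of its coalition $C$, and $|Q|\ge2$ by Proposition~\ref{pr:basic}(a). Define
\[
x(Q)=\frac{|C|}{h(|Q|-1)}.
\]
The two ends of $Q$ have utility $1/x(Q)$, and every vertex of $Q$ has utility at most $2/x(Q)$. The next lemma shows that $x$ changes slowly along the path.

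\begin{lemma}[*]\label{lem:slow}
If $Q$ and $Q'$ are adjacent free segments and $x(Q)\le x(Q')$, then $x(Q')\le\min\{x(Q)+1,\,|Q|\}$. Consequently, any two free segments $Q,Q'$ satisfy $|x(Q)^2-x(Q')^2|\le4N$.
\end{lemma}

It follows that either the whole path has low utility, or no coalition can take many vertices from it.

\begin{theorem}[*]\label{th:path}
Let $k$ be a positive integer, let $P$ be a pendant path with $N\le2k^2$ vertices, and let $K=12k\,h(N)$. If a stable partition satisfies
\begin{equation}\label{eq:good}
\sum_{p\in P}u(p)>4k+3h(N),
\end{equation}
then the following hold.
\begin{enumerate}
\item[(a)] Every coalition containing a free segment has size at most $K$.
\item[(b)] Every coalition contains at most $K$ vertices of $P$.
\item[(c)] The gate has utility at least $1/(4k)$.
\end{enumerate}
\end{theorem}

\section{Stable partition of a layered graph}\label{sec:layer}
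In this section, we attach the path to a graph that makes \eqref{eq:good} impossible. The graph is a sequence of about $8k$ layers of decreasing size, and the first layer is much larger than all later layers together. A vertex of the $j$-th layer that shares a coalition with the first layer has utility at most about $1/j$. If this coalition reaches the last layer, then Theorem~\ref{th:path}(c) is violated.

Suppose instead that it stops at the $j$-th layer. Then the coalitions just beyond that layer must also offer utility only about $1/j$, and so they must be large. They could become large by including remote vertices, but Theorem~\ref{th:path}(b) prevents them from taking many from the path. We choose the layer sizes so that the remaining layers do not contain enough vertices either.

\subsection{Construction}
The input is a simple graph $F=(S,E_F)$ and an integer $\tau$ with $0\le\tau\le|S|$. For the lower bound on the PoS, it suffices to take a single edge as $F$ and $\tau=0$. Let $k\ge|S|+|E_F|$ and $k^2\le N\le2k^2$ be integers. We assume that $k$ exceeds a sufficiently large absolute constant. All asymptotic notation refers to $k\to\infty$, uniformly in $F$, $\tau$, $N$, the partition and the indices of layers.

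Let
\[
\alpha=\frac{21}{16},\qquad R=\lceil\log k\rceil^2,\qquad t=2\bigl\lceil\sqrt{\log k}\,\bigr\rceil,\qquad\lambda=8k+1.
\]
We define $\rho_\lambda,\rho_{\lambda-1},\dots,\rho_1$ in this order. Writing $T_j=\sum_{i=j+1}^{\lambda}\rho_i$, we set
\[
\rho_j=\begin{cases}
\bigl\lceil R\,(k/\lfloor j/8\rfloor)^{\alpha}\bigr\rceil&\text{if }t<j\le\lambda,\\[2pt]
R\,T_j&\text{if }1\le j\le t.
\end{cases}
\]
The graph $G=G(F,\tau,k,N)$ has three parts.
\begin{description}
\item[Layers.] There are disjoint sets $V_1,\dots,V_\lambda$ with $|V_j|=\rho_j$. The layer $V_j$ is a clique if $j\le t$ and an independent set if $j>t$. For $j<\lambda$, every vertex of $V_j$ is adjacent to every vertex of $V_{j+1}$.
\item[Path.] There is a pendant path $P=\{p_1,\dots,p_N\}$, where $p_1$ is adjacent to every vertex of $V_\lambda$.
\item[Switch.] There are a vertex $c$, the set $S$, a set $Z=\{z_e\mid e\in E_F\}$, and a set $Y$ with
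\[
|Y|=\rho_1+\rho_2-|S|+\tau.
\]
The vertex $c$ is adjacent to every vertex of $V_1\cup V_2\cup Y\cup S$. Each $z_e$ is adjacent to the two ends of $e$ in $S$.
\end{description}
There are no other edges. In particular, $S$ is independent in $G$. The graph is connected, and every layer is a twin set.

We record some estimates. We have $\rho_1\ge\dots\ge\rho_\lambda=R$. Since $R$ and $t$ tend to infinity,
\begin{equation}\label{eq:rho}
\rho_j=(1+o(1))\,R\,(\lambda/j)^{\alpha}\qquad(t<j\le\lambda).
\end{equation}
Together with $\sum_{i>j}i^{-\alpha}\le j^{1-\alpha}/(\alpha-1)$ and $1/(\alpha-1)=16/5$, this gives
\begin{equation}\label{eq:tail}
T_j\le\Bigl(\frac{16}5+o(1)\Bigr)j\rho_{j+1},\qquad j\rho_{j+1}\ge(1-o(1))R\lambda\qquad(t\le j<\lambda).
\end{equation}
The number $K=12k\,h(N)$ is $O(k\log k)$, and $T_t\ge R(\lambda-t)$. Hence
\begin{equation}\label{eq:small}
K+k=o(T_t),\qquad K+k=o(j\rho_{j+1})\quad(t\le j<\lambda).
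\end{equation}
Let $M=\rho_1=RT_1$. Then $M\le|Y|\le(1+o(1))M$. Since $T_{j-1}=(R+1)T_j$ for $j\le t$, we have $M\le(R+1)^tT_t$. Here $(R+1)^t=k^{o(1)}$ and $T_t=O(R\lambda^\alpha)$. Therefore
\begin{equation}\label{eq:size}
|V\setminus P|=(2+o(1))M\le k^{\alpha+o(1)}.
\end{equation}

\subsection{Heavy and light coalitions}\label{sec:heavy}
Fix a stable partition of $G$. By Proposition~\ref{pr:basic}(c), one coalition $A$ contains $V_1$. By Proposition~\ref{pr:basic}(a), one coalition $A'$ contains $\{c\}\cup Y$. We call $A$ and $A'$ \emph{heavy}. They may coincide, and each has size at least $M$. All other coalitions are \emph{light}. A layer is \emph{heavy} if it meets a heavy coalition, and \emph{light} otherwise.

First, the utility in a heavy coalition decreases with the distance from $V_1$.

\begin{lemma}[*]\label{lem:heavy}
Let $v$ belong to a heavy coalition. If $v\in V_j$ with $j\ge3$, or if $v\in P$ and $j=\lambda$, then $u(v)\le(1+o(1))/(j-1)$.
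\end{lemma}

\begin{lemma}[*]\label{lem:whole}
If $V_j$ is heavy, then each layer $V_i$ with $|i-j|\le16$ lies in a single coalition.
\end{lemma}

Next, if the path has high total utility, then the heavy layers form a proper initial part of the sequence.

\begin{lemma}[*]\label{lem:prefix}
Suppose that \eqref{eq:good} holds. Then there is an index $j^*$ with $1\le j^*<\lambda$ such that the heavy layers are exactly $V_1,\dots,V_{j^*}$. No heavy coalition meets $P$, and any one or two light coalitions have at most $T_{j^*}+k+2K$ vertices in total.
\end{lemma}

The following lemma is the main step. It shows that this initial part cannot be followed directly by an independent layer.

\begin{lemma}[*]\label{lem:shortage}
If \eqref{eq:good} holds, then $j^*<t$.
\end{lemma}

The clique layers shrink so quickly that only $j^*=2$ remains possible. In that case, the vertex $c$ stays out of $A$ only if it keeps enough vertices of $S$ in its own coalition.

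\begin{lemma}[*]\label{lem:switch}
If \eqref{eq:good} holds, then $F$ has a vertex cover of size at most $\tau$.
\end{lemma}

\subsection{Price of stability}
If $F$ has no vertex cover of size at most $\tau$, then \eqref{eq:good} fails by Lemma~\ref{lem:switch}. Thus $P$ contributes at most $4k+3h(N)$ to the social welfare. Every other vertex contributes at most $1$, so \eqref{eq:size} gives the following.

\begin{corollary}\label{cor:no}
If $F$ has no vertex cover of size at most $\tau$, then every stable partition of $G(F,\tau,k,N)$ has social welfare at most $k^{21/16+o(1)}$.
\end{corollary}

\begin{theorem}\label{th:main}
For every sufficiently large $n$, there is a connected $n$-vertex graph $G$ in which every Nash stable partition has social welfare at most $n^{21/32+o(1)}$. It satisfies $\PoS(G)\ge n^{11/32-o(1)}$, and in particular $\PoS(G)>n^{1/3}$.
\end{theorem}

\begin{proof}
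Let $F$ be a single edge, $\tau=0$ and $k=\lceil\sqrt{n/2}\,\rceil$. The number $m$ of vertices outside $P$ does not depend on $N$, and $m=o(k^2)$ by \eqref{eq:size}. Hence $N=n-m$ lies between $k^2$ and $2k^2$, and $G(F,0,k,N)$ has $n$ vertices. Corollary~\ref{cor:no} bounds the social welfare of its stable partitions. By Proposition~\ref{pr:half}, its optimal social welfare is at least $n/2$. Finally, $11/32>1/3$.
\qed\end{proof}

\section{Hardness result for stable partitions}\label{sec:hard}
If $F$ has a small vertex cover, then the same graph has a good stable partition.

\begin{lemma}[*]\label{lem:yes}
If $F$ has a vertex cover of size at most $\tau$, then $G(F,\tau,k,N)$ has a stable partition in which every vertex has utility at least $1/2$.
\end{lemma}

The problem {\sf Vertex Cover}, which asks whether $F$ has a vertex cover of size at most $\tau$, is NP-complete~\cite{Karp}. Corollary~\ref{cor:no} and Lemma~\ref{lem:yes} give a reduction from it.

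\begin{theorem}[*]\label{th:hard}
Given a connected $n$-vertex graph, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item Some Nash stable partition gives every vertex utility at least $1/2$.
\item Every Nash stable partition has social welfare less than $n^{2/3}/2$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a Nash stable partition whose social welfare is within a factor $n^{1/3}$ of the best Nash stable one. It is also NP-hard to distinguish $\PoS(G)\le2$ from $\PoS(G)>n^{1/3}$.
\end{theorem}

\appendix

\section{Omitted proofs in Section~\ref{sec:pre}}

\begin{proof}[of Proposition~\ref{pr:upper}]
Every vertex $v$ satisfies $H(v,V)\ge(n-1)/\mathit{diam}(G)$. Since $G$ is connected, the $i$-th closest other vertex is at distance at most $i$ from $v$. Hence also $H(v,V)\ge h(n-1)\ge\ln n$. The stable partition $\{V\}$ therefore has social welfare at least $\max\{(n-1)/\mathit{diam}(G),\ln n\}$, while the optimum is at most $n-1$.
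\qed\end{proof}

\begin{proof}[of Proposition~\ref{pr:basic}]
(a) A vertex without a neighbor in its coalition has utility $0$. It would obtain positive utility by joining the coalition of a neighbor.

(b) Let $D$ be the coalition of $w$. For $y\in D\setminus\{v,w\}$, we have
\[
\dist_{D\cup\{v\}}(v,y)\le1+\dist_D(w,y)\le2\,\dist_D(w,y).
\]
If $v\in D$, this gives $H(v,D)\ge H(w,D)/2$, as required. If $v\notin D$, then \eqref{eq:stable} gives
\[
u(v)\ge\frac{1+|D|\,u(w)/2}{|D|+1}\ge\frac{u(w)}2.
\]

(c) Let $W$ be the twin set. Put $\delta=1$ if $W$ is a clique and $\delta=2$ otherwise. Let $v$ have minimum utility in $W$. In both cases, $u(v)<1/\delta$.

Suppose that some $w\in W$ belongs to a coalition $D$ with $v\notin D$. Every neighbor of $w$ in $D$ is a neighbor of $v$. Hence $\dist_{D\cup\{v\}}(v,y)\le\dist_D(w,y)$ for all $y\in D\setminus\{w\}$. Since $w$ has a neighbor in $D$ by (a), we also have $\dist_{D\cup\{v\}}(v,w)=\delta$. Then \eqref{eq:stable} gives
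\[
u(v)\ge\frac{|D|\,u(w)+1/\delta}{|D|+1}>u(v),
\]
a contradiction.
\qed\end{proof}

\section{Omitted proofs in Section~\ref{sec:path}}
Let $Q$ be a free segment with $\ell$ vertices in a coalition $C$, and let $v\notin Q$ be adjacent to an end of $Q$. Then $v\notin C$ and $H(v,C)\ge h(\ell)$. By \eqref{eq:stable} and $h(\ell-1)\ge1$,
\begin{equation}\label{eq:offer}
\frac1{u(v)}\le\frac{|C|+1}{h(\ell)}\le x(Q)+1.
\end{equation}

\begin{proof}[of Lemma~\ref{lem:slow}]
Let $x=x(Q)$, $x'=x(Q')$ and $\ell=|Q|$, and let $C$ be the coalition of $Q$. We apply \eqref{eq:offer} to the end of $Q'$ that is adjacent to $Q$. This gives $x'\le x+1$, and also
\[
x'\le\frac{|C|+1}{h(\ell)}=\frac{h(\ell-1)\cdot x+(1/\ell)\cdot\ell}{h(\ell-1)+1/\ell}.
\]
The right-hand side is a weighted average of $x$ and $\ell$ with positive weights. Since $x'\ge x$, we must have $\ell\ge x$, and then $x'\le\ell$.

It follows that $x'^2-x^2=(x'-x)(x'+x)\le2|Q|$. Thus the values of $x(\cdot)^2$ on two adjacent free segments differ by at most twice their total size. The free segments are consecutive along $P$, and each belongs to at most two adjacent pairs. Summing over the pairs gives the bound $4N$.
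\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:path}]
First suppose that there is an attached segment $\{p_1,\dots,p_{\ell_0}\}$. Its coalition has size at least $\ell_0$. For $i\le\ell_0$, the vertices outside $P$ are at distance at least $i$ from $p_i$, and the other segments cannot be reached from $p_i$ inside the coalition. Hence
\begin{equation}\label{eq:attached}
u(p_i)\le\frac1i+\frac{2h(\ell_0)}{\ell_0}\qquad(1\le i\le\ell_0).
\end{equation}
Thus an attached segment has total utility at most $3h(N)$.

If every free segment $Q$ had $x(Q)\ge k$, the free segments would have total utility at most $2N/k\le4k$, contrary to \eqref{eq:good}. So there is a free segment with $x(Q)<k$. By Lemma~\ref{lem:slow}, every free segment satisfies $x(Q)^2\le k^2+4N\le9k^2$, that is, $x(Q)\le3k$. The coalition of $Q$ then has size $x(Q)\,h(|Q|-1)\le3k\,h(N)$, which proves (a).

The gate is adjacent to an end of the first free segment. By \eqref{eq:offer}, its utility is at least $1/(3k+1)\ge1/(4k)$, which proves (c).

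If there is an attached segment, then (c) and \eqref{eq:attached} with $i=\ell_0$ give $1/(4k)\le3h(N)/\ell_0$. Hence $\ell_0\le K$. Together with (a), this proves (b).
\qed\end{proof}

\section{Omitted proofs in Section~\ref{sec:layer}}

\begin{proof}[of Lemma~\ref{lem:heavy}]
Let $D$ be the coalition of $v$. Distances in $G[D]$ are at least those in $G$. We divide $H(v,D)$ into three parts.

The vertices of $V_1$ and of the switch are at distance at least $j-1$ from $v$. They contribute at most $|D|/(j-1)$.

For $2\le i\le\lambda$, the vertices of $V_i\setminus\{v\}$ are at distance at least $d_i=\max\{1,|i-j|\}$. Since the layer sizes are nonincreasing, $\rho_i\le T_1/(i-1)$. Using $(i-1)+d_i\ge j-1$, we see that these layers contribute at most
\[
\sum_{i=2}^{\lambda}\frac{T_1}{(i-1)d_i}\le\frac{T_1}{j-1}\sum_{i=2}^{\lambda}\Bigl(\frac1{i-1}+\frac1{d_i}\Bigr)=O\Bigl(\frac{T_1\log k}{j-1}\Bigr).
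\]

The path contributes at most $2h(N)$. This is also $O(T_1\log k/(j-1))$, because $T_1\ge\lambda$.

We now divide by $|D|\ge M=RT_1$ and use $\log k=o(R)$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:whole}]
If $i\le t$, then $V_i$ is a clique and Proposition~\ref{pr:basic}(c) applies. Otherwise $j>t-16$. By Lemma~\ref{lem:heavy}, some vertex of $V_j$ has utility $O(1/t)$. Applying Proposition~\ref{pr:basic}(b) at most $16$ times, we find a vertex of $V_i$ with utility $O(1/t)$, which is less than $1/2$. Again Proposition~\ref{pr:basic}(c) applies.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:prefix}]
The layer $V_1$ is heavy. Suppose that $V_j$ is light and $V_{j+1}$ is heavy, so that $j\ge2$. By Lemma~\ref{lem:whole}, the layer $V_j$ lies in a light coalition $B$, and $V_{j+1}$ lies in a heavy coalition $D$. Let $v\in V_{j+1}$.

The coalition $B$ avoids $V_1\cup\{c\}\cup Y$. It has at most $k$ vertices in $S\cup Z$, and at most $K$ vertices in $P$ by Theorem~\ref{th:path}(b). Hence $|B|+1\le T_1+k+K+1\le2T_1$ by \eqref{eq:small}. Since $v$ is adjacent to all of $V_j$, stability gives $u(v)\ge\rho_j/(2T_1)$.

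On the other hand, $D$ avoids $V_j$. As $j\ge2$, the component of $v$ in $G[D]$ lies in $V_{j+1}\cup\dots\cup V_\lambda\cup P$. Each of these layers has at most $\rho_j$ vertices, so $H(v,D)\le\rho_j(1+h(\lambda+N))$. Thus
\[
u(v)=O\Bigl(\frac{\rho_j\log k}{RT_1}\Bigr)=o\Bigl(\frac{\rho_j}{T_1}\Bigr),
\]
a contradiction. Therefore the heavy layers are $V_1,\dots,V_{j^*}$ for some $j^*\ge1$.

Suppose that $j^*=\lambda$. Then $V_\lambda$ lies in a heavy coalition by Lemma~\ref{lem:whole}, and the gate belongs to this coalition by its definition. By Lemma~\ref{lem:heavy}, the gate has utility at most $(1+o(1))/(8k)$. This contradicts Theorem~\ref{th:path}(c). Hence $j^*<\lambda$.

A heavy coalition does not contain an attached segment, since it avoids $V_\lambda$. It does not contain a free segment, by Theorem~\ref{th:path}(a) and $M>K$.

Finally, by Lemma~\ref{lem:whole}, light coalitions avoid $V_1,\dots,V_{j^*}$. So they have at most $T_{j^*}+k$ vertices outside $P$ in total, and each has at most $K$ vertices in $P$.
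\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:shortage}]
Suppose that $j=j^*\ge t$, and let $\rho=\rho_{j+1}$. We write $y\gtrsim y'$ for $y\ge(1-o(1))y'$. By Lemmas~\ref{lem:heavy} and~\ref{lem:whole},
\begin{equation}\label{eq:front}
u(v)\le\frac{1+o(1)}j\qquad(v\in V_j).
\end{equation}

\medskip\noindent\emph{Step 1: at least $16$ layers remain.}
By Lemma~\ref{lem:whole}, the layer $V_{j+1}$ lies in a light coalition $B$. A vertex of $V_j$ would obtain at least $\rho/(|B|+1)$ by joining $B$, so \eqref{eq:front} gives $|B|\gtrsim j\rho$. By Lemma~\ref{lem:prefix} and \eqref{eq:small},
\[
|B|\le T_j+o(j\rho)\le(\lambda-j)\rho+o(j\rho).
\]
Hence $\lambda-j\gtrsim j\ge t$, and in particular $j+16\le\lambda$.

\medskip\noindent\emph{Step 2: inequalities for consecutive coalitions.}
The layers $V_{j+1},\dots,V_{j+16}$ are independent sets. Each has size $(1+o(1))\rho$ by \eqref{eq:rho}, and each lies in a single light coalition by Lemmas~\ref{lem:whole} and~\ref{lem:prefix}. Divide these $16$ layers into \emph{runs}, that is, maximal sequences of consecutive layers in the same coalition. Let the $i$-th run have $L_i$ layers and lie in the coalition $B_i$, and put
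\[
b_i=\frac{|B_i|}{j\rho}.
\]
Every run except possibly the last has at least two layers, by Proposition~\ref{pr:basic}(a), and is a connected component of its coalition. Since $|B_i|\ge R$, we have $|B_i|+1=(1+o(1))|B_i|$.

Let $v$ be a vertex of the layer just before the $i$-th run. Then $v\notin B_i$ and $H(v,B_i)\gtrsim\rho\,h(L_i)$. By stability,
\begin{equation}\label{eq:join}
u(v)\gtrsim\frac{h(L_i)}{j\,b_i}.
\end{equation}
If the $i$-th run is not the last one, a vertex in its last layer is at distance $2$ from the rest of that layer, and at distances $1,\dots,L_i-1$ from the other layers of the run. Its utility is therefore $(1+o(1))\,g(L_i)/(jb_i)$, where
\[
g(L)=\frac12+h(L-1).
\]
Combining \eqref{eq:join} with \eqref{eq:front} and with this value, we obtain
\begin{equation}\label{eq:chain}
b_1\gtrsim h(L_1),\qquad b_{i+1}\gtrsim b_i\,\frac{h(L_{i+1})}{g(L_i)}.
\end{equation}
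On the other hand, $B_i\ne B_{i+1}$. By Lemma~\ref{lem:prefix}, \eqref{eq:tail} and \eqref{eq:small},
\begin{equation}\label{eq:budget}
b_1\le\frac{16}5+o(1),\qquad b_i+b_{i+1}\le\frac{16}5+o(1).
\end{equation}
The inequalities involving $b_{i+1}$ hold whenever the $(i+1)$-st run exists.

\medskip\noindent\emph{Step 3: each of the first four runs has exactly two layers.}
Since $h(14)>3.25>16/5$, the inequalities \eqref{eq:chain} and \eqref{eq:budget} give $L_1\le13$. So there is a second run. It satisfies $L_2\ge2$, because if it is the last run, then $L_2=16-L_1\ge3$. Hence $h(L_2)\ge3/2$.

If $L_1=3$, then $h(L_1)=11/6$ and $g(L_1)=2$. By \eqref{eq:chain},
\[
b_1+b_2\gtrsim\frac{11}6\Bigl(1+\frac34\Bigr)=\frac{77}{24}>\frac{16}5.
\]
If $L_1\ge4$, then $h(L_1)\ge25/12$ and $h(L_1)/g(L_1)\ge h(L_1)/(h(L_1)+1/2)\ge4/5$. By \eqref{eq:chain},
\[
b_1+b_2\gtrsim\frac{25}{12}+\frac45\cdot\frac32=\frac{197}{60}>\frac{16}5.
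\]
Both cases contradict \eqref{eq:budget}. Thus $L_1=2$.

Now suppose that $L_1=\dots=L_i=2$ for some $i\le3$. As above, the $(i+1)$-st run exists and $L_{i+1}\ge2$. Since $g(2)=h(2)=3/2$, we obtain $b_i\gtrsim3/2$ and $b_{i+1}\gtrsim h(L_{i+1})$ from \eqref{eq:chain}. If $L_{i+1}\ge3$, then
\[
b_i+b_{i+1}\gtrsim\frac32+\frac{11}6=\frac{10}3>\frac{16}5,
\]
contrary to \eqref{eq:budget}. Hence $L_1=L_2=L_3=L_4=2$, and $b_i\gtrsim3/2$ for $i\le4$.

\medskip\noindent\emph{Step 4: two of these runs are not stable.}
The size of an independent layer $V_i$ depends only on $\lfloor i/8\rfloor$. So the size changes at most once among $V_{j+1},\dots,V_{j+8}$, and either the first four or the last four of these layers have a common size $r$. Thus, for $i=1$ or $i=3$, the $i$-th and $(i+1)$-st runs both induce $K_{r,r}$.

For $s\in\{i,i+1\}$, all vertices of the $s$-th run have the same utility
\[
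u_s=\frac{r+(r-1)/2}{|B_s|}=O(1/j),
\]
which is less than $1/2$. A vertex $v$ in the last layer of the $i$-th run satisfies $H(v,B_{i+1})\ge r+r/2=|B_{i+1}|\,u_{i+1}+1/2$. By stability,
\[
u_i\ge\frac{|B_{i+1}|\,u_{i+1}+1/2}{|B_{i+1}|+1}>u_{i+1}.
\]
The same argument for a vertex in the first layer of the $(i+1)$-st run gives $u_{i+1}>u_i$. This is a contradiction.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:switch}]
Let $j=j^*$. By Lemma~\ref{lem:shortage}, we have $j+1\le t$. So $V_{j+1}$ is a clique of size $\rho_{j+1}=RT_{j+1}$, and it lies in a light coalition $B$. By Lemma~\ref{lem:prefix} and \eqref{eq:small},
\[
|B|\le\rho_{j+1}+T_{j+1}+k+2K=(1+o(1))\rho_{j+1}.
\]
Stability then gives
\begin{equation}\label{eq:one}
u(v)\ge\frac{\rho_{j+1}}{|B|+1}=1-o(1)\qquad(v\in V_j).
\end{equation}
By Lemma~\ref{lem:heavy}, this implies $j\le2$.

We first determine $A$. Heavy coalitions avoid $P$, so $|A'|\le(2+o(1))M$ by \eqref{eq:size}. Thus $|Y|/|A'|\ge1/2-o(1)$. A vertex of $V_j$ has no neighbor in $Y$, so its utility as a member of $A'$ would be at most $3/4+o(1)$. By \eqref{eq:one}, we conclude that $V_j\subseteq A$ and $A\ne A'$.

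Suppose that $A$ meets $S\cup Z$. By Proposition~\ref{pr:basic}(a), it contains a vertex $s\in S$. Since $c\notin A$, the component of $s$ in $G[A]$ lies in $S\cup Z$, and so $u(s)\le k/M=o(1)$. But $s$ is adjacent to $c$, and $u(c)\ge|Y|/|A'|\ge1/2-o(1)$. This contradicts Proposition~\ref{pr:basic}(b). Hence $A=V_1\cup\dots\cup V_j$.

If $j=1$, a vertex of $V_2$ has utility at most $1-1/|B|$ and would obtain $1-1/(M+1)$ by joining $A=V_1$. Since $|B|\le M$, this contradicts stability. Therefore $j=2$, $A=V_1\cup V_2$, and $A'\subseteq\{c\}\cup Y\cup S\cup Z$.

Let $a=|A|=\rho_1+\rho_2$, $X=S\setminus A'$ and $\nu=|A'\cap Z|$. By the choice of $|Y|$,
\[
|A'|=a+1+\tau-|X|+\nu.
\]
The vertex $c$ would obtain $1-1/(a+1)$ by joining $A$. Since it has no neighbor in $Z$, its present utility is at most $1-(1+\nu/2)/|A'|$. Stability thus requires $|A'|\ge(a+1)(1+\nu/2)$, that is,
\[
\tau-|X|\ge\nu\,\frac{a-1}2.
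\]
As $(a-1)/2>k\ge\tau$, we obtain $\nu=0$ and $|X|\le\tau$. Every $z_e$ lies outside $A'$ and has a neighbor in its own coalition. So every edge $e$ of $F$ has an end in $X$, and $X$ is a vertex cover.
\qed\end{proof}

\section{Omitted proofs in Section~\ref{sec:hard}}

\begin{proof}[of Lemma~\ref{lem:yes}]
Let $X$ be an inclusion-minimal vertex cover of $F$ with $|X|\le\tau$. Assign each edge of $F$ to one of its ends in $X$. By minimality, each $x\in X$ is the only end in $X$ of some edge, so it receives at least one edge. Recall that $t$ is even and $\lambda$ is odd. We form the following coalitions.
\begin{enumerate}
\item For each $x\in X$, the star consisting of $x$ and the vertices $z_e$ of the edges assigned to $x$.
\item The star $\{c\}\cup Y\cup(S\setminus X)$. It has at least $\rho_1+\rho_2$ leaves.
\item For each even $j$ with $t+2\le j<\lambda$, the edges of a perfect matching between $V_j$ and $V_{j+1}$. These layers have equal size, since $\lfloor j/8\rfloor=\lfloor(j+1)/8\rfloor$.
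\item Subpaths with two or three vertices that partition $P$.
\item The cliques $D_i=V_{2i-1}\cup V_{2i}$ for $1\le i<t/2$, and the set $D_{t/2}=V_{t-1}\cup V_t\cup V_{t+1}$.
\end{enumerate}
Each coalition $C$ has at least two vertices and induces a graph of diameter at most $2$. Hence its members have utility at least $(1+(|C|-2)/2)/|C|=1/2$.

A vertex with at most one neighbor in another coalition $D$ would obtain at most $(1+(|D|-1)/2)/(|D|+1)=1/2$ by joining it. So we need to consider only vertices with at least two neighbors in another coalition. No coalition of the first four types has such a vertex outside it. For type~1, this holds because $F$ is simple. For type~2, it holds because $X$ is a vertex cover and $S$ is independent in $G$. An edge of type~3 lies in no triangle, and for type~4 the claim follows from $P$ being a pendant path.

It remains to check moves into the sets $D_i$. The first layer of $D_i$ is a clique that contains a $1-o(1)$ fraction of $D_i$. The vertices outside $D_i$ with a neighbor in it are as follows.
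\begin{itemize}
\item For $i=1$, the vertex $c$ would obtain $(\rho_1+\rho_2)/(\rho_1+\rho_2+1)$. It already has at least this utility as the center of its star.
\item For $i\ge2$, a vertex of $V_{2i-2}$ would obtain at most $1-1/(|D_i|+1)$. It already has $1-1/|D_{i-1}|$, and $|D_{i-1}|\ge|D_i|+1$.
\item For $i<t/2$, a vertex of $V_{2i+1}$ would obtain $1/2+o(1)$. It already has $1-o(1)$ in $D_{i+1}$.
\item For $i=t/2$, a vertex of $V_{t+2}$ would obtain $1/3+o(1)$. It already has $1/2$.
\end{itemize}
Thus the partition is stable.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:hard}]
Given an instance $(F,\tau)$ of {\sf Vertex Cover} with $0\le\tau\le|S|$, let $k=\max\{k_0,|S|+|E_F|\}$, where $k_0$ is a sufficiently large absolute constant. The graph $G=G(F,\tau,k,k^2)$ has $k^2\le n\le2k^2$ vertices by \eqref{eq:size}. It can be constructed in polynomial time, since for $j>t$ the number $\rho_j$ is the least positive integer $r$ with $r^{16}\lfloor j/8\rfloor^{21}\ge R^{16}k^{21}$.

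For a yes-instance, Lemma~\ref{lem:yes} gives case~1. For a no-instance, Corollary~\ref{cor:no} bounds the social welfare of every stable partition by
\[
k^{21/16+o(1)}<\frac{k^{4/3}}2\le\frac{n^{2/3}}2,
\]
which is case~2.

In case~1, an $n^{1/3}$-approximation algorithm returns a stable partition with social welfare at least $n^{2/3}/2$. It therefore distinguishes the two cases. Finally, the optimal social welfare lies between $n/2$ and $n-1$. Hence $\PoS(G)\le2$ in case~1 and $\PoS(G)>n^{1/3}$ in case~2.
\qed\end{proof}

\end{document}
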